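\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=3cm,right=3cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sym}{\mathrm{sym}}
\newcommand{\esym}{\varepsilon_{\sym}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Db}{\overline{D}}
\newcommand{\Pb}{\bar{P}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\dotp}[2]{\langle}{\rangle}{#1,#2}

\title{Trading Copies for Conditioning:\\
Data Augmentation with Complex Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation makes a least squares polynomial of degree $K$ invariant
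under $\SO(3)$ either exactly, using of the order of $K^3$ rotated copies of the
data, or approximately, with an error of about $T^{-1/2}$ from $T$ random
copies. A polynomial can also be evaluated on data that have been rotated
through an imaginary angle $i\tau$. We show that, when the unaugmented design
matrix has full rank, three such copies with unchanged labels give a
symmetrisation error $O(e^{-\tau})$, whatever the degree and the number of
particles. The same rate holds at every critical point of a nonlinear
polynomial model with a linear output layer. The price is paid in
conditioning, and we prove that it cannot be avoided. For $3\le T\le K^3/16$
positively weighted copies, shared by all samples and with imaginary angles of
size at most $\tau$, the optimal error in the worst case over labels is
$\exp(-\Theta(\tau T^{1/3}))$, up to factors polynomial in $T$ and in the
condition number of the unaugmented problem.
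\end{abstract}

\section{Introduction}

A surrogate potential that is only approximately rotation invariant does not
conserve angular momentum. When the symmetry is learned from augmented data, it
is therefore important to know what a very small symmetrisation error costs.
Klinteb\"ack, Ortner and Silberman \cite{KOS} studied this question for
polynomial least squares on products of spheres. They proved that augmenting
with a quadrature rule for the Haar measure gives exact invariance once the
degree of the rule reaches the degree $K$ of the model, that such a rule on
$\SO(3)$ has at least $cK^3$ nodes, and that $T$ random rotations give an error
of order $T^{-1/2}$ up to logarithms. They concluded that neither method is
both cheap and accurate, and they left nonlinear models open. A recent review
of interatomic potentials describes the same two options \cite{LBD}.

Other work has sharpened this picture. Tahmasebi and Weber \cite{TW} separate
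the cost of exact averaging over a finite group from that of approximate
averaging. Random partial augmentation is analysed for projection and least
squares estimators in \cite{TWJ}, and for gradient descent in \cite{TW2}. In
each case accuracy $\epsilon$ is reached with about $\epsilon^{-2}$ group
elements, up to logarithmic factors. For averaging operators on all of
$L^2(S^2)$ the rate $T^{-1/2}$ is known to be optimal \cite{LPS}. One can do
better by changing the learning problem, either with a penalty on derivatives
along the group \cite{Simard} or with constraints on the parameters
\cite{Finzi,STJJ}. We keep the model, the labels and the squared loss as they
are, and only choose the transformations and their weights.

Our starting point is a feature of the normal equations stressed in
\cite{KOS}: the augmented fit is not an average of rotated fits, because the
rotations also enter the matrix that has to be inverted. For real rotations
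this matrix only affects constants, so a small error has to come from
cancellation. We use rotations through \emph{imaginary} angles. They fix every
invariant polynomial, but they are not unitary, and they can make this matrix
as large as we like on the non-invariant polynomials. That invariance passes
between a compact group and its complexification is Weyl's unitarian trick.
Zhou, Foit, Hogg and Villar \cite{ZFHV} use it to replace an average over a
non-compact group by one over a compact group. We go the other way, and exploit
the growth that they avoid. We are not aware of an earlier use of this
mechanism to learn a compact symmetry by augmentation.

In Section \ref{sec:complex} we determine exactly how strongly $T$ complex
rotations can amplify all non-invariant polynomials at once. On $\SO(3)$ two
rotations achieve nothing, an equilateral triangle of axes is optimal for
three, and a regular tetrahedron is optimal for any larger number (Theorem
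\ref{thm:gain}).

In Section \ref{sec:analysis} we apply this to least squares, assuming at
first, as in \cite{KOS}, that the unaugmented design matrix has full rank.
Three copies at the angle $i\tau$ give a symmetrisation error $O(e^{-\tau})$,
for linear and for nonlinear polynomial models (Theorem \ref{thm:three}).
Adding four copies to a quadrature rule of insufficient degree $q$ gives an
error that decays exponentially in $\tau q$, with a bound in which $K$ does not
appear (Theorem \ref{thm:quad}). We then prove a lower bound: well below the
quadrature threshold, no choice of shared complex rotations and positive
weights improves this exponent by more than a constant factor (Theorem
\ref{thm:main}). Finally we drop the rank assumption, which fails for data
stored in a reference frame. If augmentation with the whole group determines
the fit, then fewer than $n+p$ rows reproduce that fit to any accuracy, where
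$n$ is the number of samples and $p$ the number of parameters (Theorem
\ref{thm:rows}).

Section \ref{sec:examples} contains two examples and a discussion of the
working precision, which grows linearly in $K\tau$. The appendix extends the
three-copy inequality to every compact connected semisimple group.

\section{Rotations through imaginary angles}
\label{sec:complex}

Throughout, $d\in\{1,2\}$, $G=\SO(d+1)$ and $g=\dim G\in\{1,3\}$. The group
acts on configurations $R=(\mathbf r_1,\dots,\mathbf r_N)\in(S^d)^N$ by
$Q\cdot R=(Q\mathbf r_1,\dots,Q\mathbf r_N)$. We write $\norm{\cdot}$ for the
$L^2$ norm of the uniform probability measure on $(S^d)^N$, $\sym$ for the
orthogonal projection onto invariant functions, and
$\esym(f)=\norm{f-\sym f}$. We fix $N,K\ge1$. Let $V$ be the space of complex
polynomial functions on $(S^d)^N$ of total degree at most $K$, let $B\subset V$
be the invariant subspace, and let $p=\dim V$. The group $G^N$ preserves $V$
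and acts transitively on $(S^d)^N$, so an orthonormal basis of $V$ satisfies
$\sum_j|\varphi_j|^2\equiv p$. Hence
\begin{equation}
  \norm{P}_\infty\le\sqrt p\,\norm P\qquad\text{for }P\in V.
  \label{eq:sup}
\end{equation}

For $a\in\R^g$ let $\Omega_a$ be the generator of rotations about $a$. Thus
$\Omega_a\mathbf r=a\times\mathbf r$ if $d=2$, and
$\Omega_a(x,y)=a(-y,x)$ if $d=1$. Define the angular momentum operator $J_a$ on
$V$ by $P\circ e^{\alpha\Omega_a}=e^{-i\alpha J_a}P$ for $\alpha\in\R$. We use
the following standard facts \cite{Knapp}. The operator $J_a$ is self-adjoint
and linear in $a$. There is an orthogonal decomposition
\[
  V=W_0\oplus W_1\oplus\dots\oplus W_K,\qquad W_0=B,
\]
into nonzero subspaces preserved by $G$. If $d=1$, then $W_l$ is the sum of the
eigenspaces of $J_1$ for $\pm l$. If $d=2$, then $W_l$ is a sum of irreducible
representations of dimension $2l+1$, and $J_x^2+J_y^2+J_z^2=l(l+1)$ on $W_l$
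for every orthonormal frame $x,y,z$. In both cases, for $|a|=1$ the eigenvalues
of $J_a$ on $W_l$ are integers in $[-l,l]$ and include $\pm l$.

A \emph{complex rotation} is a complex matrix $Q$ with $Q^{\mathsf T}Q=I$ and
$\det Q=1$. Its polar decomposition has the form
\begin{equation}
  Q=e^{i\tau\Omega_a}U,\qquad U\in G,\quad|a|=1,\quad\tau\ge0 .
  \label{eq:polar}
\end{equation}
We call $\tau$ the \emph{rapidity} of $Q$, and $e^{i\tau\Omega_a}$ the
\emph{boost} with axis $a$. For $d=2$ the boost is
\[
  \mathbf r\mapsto(a\cdot\mathbf r)a
  +\cosh\tau\,\big(\mathbf r-(a\cdot\mathbf r)a\big)
  +i\sinh\tau\;a\times\mathbf r .
\]
To evaluate $P\in V$ at $Q\cdot R$, we substitute the complex coordinates into
any Cartesian polynomial that represents $P$. We write $D(Q)P=P\circ Q$.

\begin{lemma}
\label{lem:extend}
The operator $D(Q)$ does not depend on the choice of representatives, and
$D(Q)=D(U)e^{\tau J_a}$ for $Q$ as in \eqref{eq:polar}. In particular $D(Q)$ is
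invertible, preserves every $W_l$, has norm $e^{l\tau}$ on $W_l$, and is the
identity on $B$.
\end{lemma}

\begin{proof}
For any representative of $P$ and any $R\in(S^d)^N$, both
$P(e^{\alpha\Omega_a}U\cdot R)$ and $(e^{-i\alpha J_a}P)(U\cdot R)$ are entire
functions of $\alpha$. They agree for real $\alpha$, hence for $\alpha=i\tau$.
The remaining claims follow because $D(U)$ is unitary.
\end{proof}

\begin{definition}
A \emph{rule} $\nu=(w_t,Q_t)_{t=1}^T$ consists of weights $w_t>0$ with
$\sum_tw_t=1$ and complex rotations $Q_t$, its \emph{nodes}. Its rapidity is
the largest rapidity of a node. We set
\[
  \Db_\nu=\sum_tw_tD(Q_t),\qquad
  \norm P_\nu^2=\sum_tw_t\norm{P\circ Q_t}^2,\qquad
  \gamma(\nu)=\min_{P\perp B,\ \norm P=1}\norm P_\nu^2,
\]
and call $\gamma(\nu)$ the \emph{gain} of the rule.
\end{definition}

Every rule with real nodes has gain $1$. We will use two rules consisting of
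equally weighted boosts of rapidity $\tau$. For $d=2$, the axes of the
\emph{minimal rule} $\nu_\tau$ are three coplanar unit vectors at angles
$2\pi/3$, and the axes of the \emph{isotropic rule} $\nu_\tau'$ are the four
vertices of a regular tetrahedron. For $d=1$ both rules have the two axes
$\pm1$.

\subsection{The Optimal Gain}

In both rules the axes sum to zero. Balancing conditions of this kind are
familiar from the theory of stability of group actions \cite{KN,Klyachko}. The
integrality of angular momentum turns ours into a quantitative bound.

\begin{lemma}
\label{lem:balance}
Let $J_1,\dots,J_T$ be self-adjoint matrices with integer eigenvalues, and let
$w_t>0$ satisfy $\sum_tw_t=1$ and $\sum_tw_tJ_t=0$. Then
\[
  \sum_tw_te^{2\tau J_t}\ \ge\ I+2\sinh^2\tau\sum_tw_t|J_t| .
\]
\end{lemma}

\begin{proof}
Bernoulli's inequality, applied to $(e^{2\tau})^m$ if $m\ge0$ and to
$(e^{-2\tau})^{|m|}$ if $m<0$, gives
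$e^{2\tau m}\ge1+m\sinh2\tau+2|m|\sinh^2\tau$ for every integer $m$. Apply this
to the eigenvalues of each $J_t$ and sum. The linear terms cancel.
\end{proof}

\begin{theorem}
\label{thm:gain}
The largest gain of a rule with at most $T$ nodes and rapidity at most $\tau$
is $1+c_{d,T}\sinh^2\tau$, where $c_{d,T}$ is given by
\[
\begin{array}{c|cccc}
      & T=1 & T=2 & T=3 & T\ge4\\ \hline
  d=1 & 0 & 2 & 2 & 2\\
  d=2 & 0 & 0 & 1 & 4/3
\end{array}
\]
The values $2$ and $1$ are attained by $\nu_\tau$, and the value $4/3$ by
$\nu'_\tau$.
\end{theorem}

\begin{proof}
Let $a_t,\tau_t$ be the axis and rapidity of $Q_t$. By Lemma \ref{lem:extend},
$\norm P_\nu^2=\sum_tw_t\dotp{e^{2\tau_tJ_{a_t}}P}{P}$.

\emph{The values are attained.} Any real rule gives $c_{d,T}=0$. For $\nu_\tau$
and $\nu_\tau'$ we apply Lemma \ref{lem:balance} on $W_l$ with $l\ge1$. If
$d=1$, then $|J_{\pm1}|=l\ge1$. If $d=2$, we use $|J_a|\ge J_a^2/l$. For the
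triangle with unit normal $z$ we have
$\frac13\sum_ta_ta_t^{\mathsf T}=\frac12(I-zz^{\mathsf T})$, and therefore
\[
  \frac13\sum_t|J_{a_t}|\ \ge\ \frac{l(l+1)-J_z^2}{2l}\ \ge\ \frac12 .
\]
For the tetrahedron $\frac14\sum_ta_ta_t^{\mathsf T}=\frac13I$, and therefore
\begin{equation}
  \frac14\sum_tJ_{a_t}^2=\frac{l(l+1)}3,\qquad
  \frac14\sum_t|J_{a_t}|\ge\frac{l+1}3\ge\frac23 .
  \label{eq:tetra}
\end{equation}

\emph{No rule does better.} We test on the functions $\xi\cdot\mathbf r_1$ with
$\xi\in\C^{d+1}$, which lie in $W_1$. On this space $J_a$ acts as the matrix
$-i\Omega_a$. It has the simple eigenvalues $\pm1$, and also $0$ if $d=2$, so
\begin{equation}
  e^{2\tau J_a}=I+\sinh2\tau\,J_a+2\sinh^2\tau\,J_a^2 .
  \label{eq:spinone}
\end{equation}
The smallest eigenvalue of $\sum_tw_te^{2\tau_tJ_{a_t}}$ is at most its trace
divided by $d+1$. This gives $\gamma(\nu)\le1+\frac4{d+1}\sinh^2\tau$ for every
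$T$. If $T\le d$, we take $\xi$ orthogonal to the $+1$ eigenvectors of all the
$J_{a_t}$ and obtain $\gamma(\nu)\le1$.

It remains to treat $d=2$ and $T=3$. Choose a unit vector $z$ orthogonal to
$a_1$ and $a_2$ with $a_3\cdot z\le0$, so that $c_t=a_t\cdot z\in[-1,0]$ for
all $t$. Let $\xi$ be a unit vector with $J_z\xi=\xi$. It has the form
$(x+iy)/\sqrt2$ with $x,y,z$ orthonormal. Then $\dotp{J_{a_t}\xi}{\xi}=c_t$ and
$\dotp{J_{a_t}^2\xi}{\xi}=1-|a_t\cdot\xi|^2=(1+c_t^2)/2$. By
\eqref{eq:spinone},
\[
  \dotp{e^{2\tau_tJ_{a_t}}\xi}{\xi}=(\cosh\tau_t+c_t\sinh\tau_t)^2
  \le\cosh^2\tau=1+\sinh^2\tau . \qedhere
\]
\end{proof}

In particular, in both dimensions and for every $P\in V$,
\begin{equation}
  \norm P_{\nu_\tau}^2\ \ge\ \norm{\sym P}^2+\cosh^2\tau\,\norm{P-\sym P}^2
  \ \ge\ \norm P^2 .
  \label{eq:key}
\end{equation}
The inner product entered the proof of \eqref{eq:key} only through the
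self-adjointness of the $J_a$ and the orthogonality of the $W_l$. Hence
\eqref{eq:key} holds for every $G$-invariant inner product on $V$.

We also need to know that high angular momenta are amplified more strongly.

\begin{lemma}
\label{lem:high}
Let $h_l=l$ if $d=1$, and $h_l=(l+1)/3$ if $d=2$. Then
$\norm P_{\nu'_\tau}^2\ge\frac12e^{2\tau h_l}\norm P^2$ for all $l\ge1$ and
$P\in W_l$.
\end{lemma}

\begin{proof}
Let $\norm P=1$. If $d=1$, the left-hand side equals $\cosh2\tau l$. If $d=2$,
we use the classical Chebyshev--Markov comparison. Average the spectral
measures of the four $J_{a_t}$ at $P$, and let $m$ be a random variable with
this law. Then $m\ge-l$, $\mathbb Em=0$, $\mathbb Em^2=lh_l$ by
\eqref{eq:tetra}, and $\norm P_{\nu'_\tau}^2=\mathbb Ee^{2\tau m}$.

Let $\psi$ be the polynomial of degree at most two that agrees with
$e^{2\tau x}$ at $-l$, and agrees with it to first order at $h_l$. By the
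Hermite remainder formula, $e^{2\tau x}-\psi(x)$ is a nonnegative multiple of
$(x+l)(x-h_l)^2$. Hence $\mathbb Ee^{2\tau m}\ge\mathbb E\psi(m)$. The law with
mass $l/(l+h_l)$ at $h_l$ and the remaining mass at $-l$ has the same first two
moments as $m$. Therefore $\mathbb E\psi(m)\ge\frac l{l+h_l}e^{2\tau h_l}$, and
$h_l\le l$ finishes the proof.
\end{proof}

\section{Analysis of Complex Augmentation}
\label{sec:analysis}

\subsection{Polynomial Regression}

Let $R_1,\dots,R_n\in(S^d)^N$ be configurations with labels $Y\in\C^n$. We
identify a function with its vector of values at the data, and put
$\dotp{F}{F'}_n=\frac1n\sum_iF(R_i)\overline{F'(R_i)}$. Let $\sigma_\pm$ be the
best constants in
\begin{equation}
  \sigma_-\norm P\le\norm P_n\le\sigma_+\norm P\qquad\text{for }P\in V.
  \label{eq:sigma}
\end{equation}
They are the extreme singular values of the normalised design matrix. Since
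$1\in V$, we have $\sigma_-\le1\le\sigma_+$. \emph{Except in Section
\ref{sec:rows} we assume that $\sigma_->0$}, which is the full rank assumption
of \cite{KOS}. We write $\kappa=\sigma_+/\sigma_-$ and note that
$1/\sigma_-\le\kappa$. For independent uniform data, $\kappa\to1$ almost surely
as $n\to\infty$.

The invariant fit, its residual and the size of the residual are
\[
  \Pb=\operatorname*{argmin}_{P\in B}\norm{P-Y}_n,\qquad r=Y-\Pb,\qquad
  \rho=\norm r_n .
\]
Thus $\dotp{r}{P}_n=0$ for $P\in B$. The augmented fit is defined as in
\cite{KOS}, except that the nodes may be complex:
\begin{equation}
  P_\nu=\operatorname*{argmin}_{P\in V}L_\nu(P),\qquad
  L_\nu(P)=\sum_tw_t\,\frac1n\sum_i\big|P(Q_t\cdot R_i)-Y_i\big|^2 .
  \label{eq:lsq}
\end{equation}
The minimiser is unique because each $D(Q_t)$ is invertible. Only the model is
evaluated at complex points. The labels are copied, so the target function
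needs no regularity.

Write $\norm P_{\nu,n}^2=\sum_tw_t\norm{P\circ Q_t}_n^2$. By \eqref{eq:sigma}
and convexity,
\begin{equation}
  \sigma_-\norm P_\nu\le\norm P_{\nu,n}
  \qquad\text{and}\qquad
  \norm{\Db_\nu P}_n\le\norm P_{\nu,n}.
  \label{eq:compare}
\end{equation}
Let $E=P_\nu-\Pb$. Since $\Pb\circ Q_t=\Pb$, the residual of the $t$-th copy is
$E\circ Q_t-r$. Testing the normal equations with $E$ gives
\begin{equation}
  \norm E_{\nu,n}^2=\dotp{r}{\Db_\nu E}_n .
  \label{eq:normal}
\end{equation}

\subsection{Minimal Data Augmentation}

\begin{theorem}
\label{thm:three}
Assume $\sigma_->0$, and let $\nu=\nu_\tau$ be the minimal rule, which has
$d+1$ nodes.
\begin{enumerate}
\item[(a)] The augmented fit satisfies
\[
  \esym(P_\nu)\le\frac{\rho}{\sigma_-\cosh\tau}
  \qquad\text{and}\qquad
  \norm{P_\nu-\Pb}\le\frac\rho{\sigma_-}.
\]
\item[(b)] If $P\in V$, $P_0\in B$ and $L_\nu(P)\le L_\nu(P_0)$, then
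\[
  \esym(P)\le\frac{2\norm{P_0-Y}_n}{\sigma_-\cosh\tau}
  \qquad\text{and}\qquad
  \norm{P-P_0}\le\frac{2\norm{P_0-Y}_n}{\sigma_-}.
\]
\item[(c)] If $P\in V$ and $\frac{\mathrm d}{\mathrm ds}L_\nu(sP)=0$ at $s=1$,
where $s$ is real, then
\[
  \esym(P)\le\frac{\norm Y_n}{\sigma_-\cosh\tau}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:key} and \eqref{eq:compare}, every $E\in V$ satisfies
\begin{equation}
  \sigma_-\max\big\{\norm E,\ \cosh\tau\,\esym(E)\big\}\le\norm E_{\nu,n}.
  \label{eq:coercive}
\end{equation}
Subtracting an invariant function does not change $\esym$, so in each case it
suffices to bound $\norm E_{\nu,n}$ for a suitable $E$.

For (a) take $E=P_\nu-\Pb$. Then \eqref{eq:normal} and \eqref{eq:compare} give
$\norm E_{\nu,n}\le\rho$. For (b) take $E=P-P_0$. The triangle inequality gives
$\norm E_{\nu,n}\le L_\nu(P)^{1/2}+L_\nu(P_0)^{1/2}\le2\norm{P_0-Y}_n$. For (c)
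take $E=P$. The hypothesis reads
$\norm P_{\nu,n}^2=\operatorname{Re}\dotp{Y}{\Db_\nu P}_n$, so
$\norm P_{\nu,n}\le\norm Y_n$.
\end{proof}

\begin{remark}
Parts (b) and (c) concern nonlinear models. Part (b) applies to a minimiser of
$L_\nu$ over an arbitrary subset of $V$ that contains an invariant function.
Part (c) applies to every critical point, including saddles and poor local
minima, of a model with values in $V$ and a trainable linear output layer,
because rescaling that layer rescales $P$. Examples are low-rank tensor formats
and networks with polynomial activations. The constant $\sigma_-$ still refers
to the whole space $V$.
\end{remark}

\begin{remark}
For the population loss under the uniform distribution no bound on the degree
is needed. If $f\in L^2$ is invariant and $F$ is an entire function on
$\C^{(d+1)N}$, then the minimal rule satisfies
\begin{equation}
  \cosh^2\tau\;\esym(F)^2\le\sum_tw_t\norm{F\circ Q_t-f}^2 .
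  \label{eq:entire}
\end{equation}
For a polynomial $F$, discard the invariant part of each $F\circ Q_t-f$ and use
\eqref{eq:key}. The general case follows because the Taylor polynomials of $F$
converge uniformly on compact sets. This covers finite sums of Gaussian kernels
and networks with sine or GELU activations.
\end{remark}

\subsection{Quadrature Data Augmentation of Insufficient Degree}

A quadrature rule of degree $q$ is a rule $\mu$ with real nodes such that
$\Db_\mu=0$ on $W_l$ for $1\le l\le q$. For $q<K$, the analysis in
\cite[Remark 2]{KOS} guarantees no progress as $q$ increases, and the
experiments there show no meaningful progress. A few boosts change this.

\begin{theorem}
\label{thm:quad}
Assume $\sigma_->0$. Let $\mu$ be a quadrature rule of degree $q\ge0$, let
$h=h_{q+1}$ be as in Lemma \ref{lem:high}, and let $w=\sqrt2\,e^{-\tau h}$. Then
the combined rule $\nu=(\mu+w\nu'_\tau)/(1+w)$ satisfies
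\[
  \esym(P_\nu)\le\norm{P_\nu-\Pb}\le2\kappa^2e^{-\tau h/2}\rho .
\]
\end{theorem}

\begin{proof}
Let $E=P_\nu-\Pb$ and $x=\norm E_{\nu'_\tau,n}$, and let $E'$ be the component
of $E$ in $\bigoplus_{l>q}W_l$. Lemma \ref{lem:high} and \eqref{eq:compare}
give $\norm{E'}\le w\norm E_{\nu'_\tau}\le wx/\sigma_-$. Multiplying
\eqref{eq:normal} by $1+w$, we obtain
\[
  \norm E_{\mu,n}^2+wx^2=\dotp{r}{\Db_\mu E}_n+w\dotp{r}{\Db_{\nu'_\tau}E}_n .
\]
The nodes of $\mu$ are real, so $\norm E_{\mu,n}\ge\sigma_-\norm E$ and
$\Db_\mu$ is a contraction. We have $\Db_\mu E=\sym E+\Db_\mu E'$, and $r$ is
orthogonal to $\sym E$. The first term on the right is thus at most
$\rho\sigma_+\norm{E'}\le\kappa\rho wx$ in modulus. The second is at most
$\rho wx$. Hence
\[
  \sigma_-^2\norm E^2\le w\big((\kappa+1)\rho x-x^2\big)
  \le\tfrac14w(\kappa+1)^2\rho^2\le w\kappa^2\rho^2 ,
\]
and the claim follows from $1/\sigma_-\le\kappa$.
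\end{proof}

\begin{remark}
The identity alone is a quadrature rule of degree $0$. On $\SO(3)$, the
original data together with four boosted copies therefore recover the invariant
fit $\Pb$ itself as $\tau\to\infty$.
\end{remark}

\subsection{A Lower Bound}

We now show that the exponent in Theorem \ref{thm:quad} has the right order.

\begin{definition}
For fixed configurations $R_1,\dots,R_n$, let $\Err(\nu)$ be the smallest
constant such that $\esym(P_\nu)\le\Err(\nu)\rho$ for all $Y\in\C^n$. Let
$\Err^*(T,\tau)$ be the infimum of $\Err(\nu)$ over all rules with at most $T$
nodes and rapidity at most $\tau$.
\end{definition}

The rule may depend on the configurations but not on the labels. If the $R_i$
lie on distinct orbits, then every $Y$ is the label vector of a smooth
invariant target, because invariant polynomials separate orbits.

\begin{theorem}
\label{thm:main}
For every data set with $\sigma_->0$, every $\tau\ge0$ and
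$3\le T\le\frac12(K/2)^g$,
\[
  \frac1{12\kappa^2\sqrt T}\,\exp\big(-8\tau T^{1/g}\big)
  \ \le\ \Err^*(T,\tau)\ \le\
  2\kappa^2\exp\big(-\tfrac16\tau T^{1/g}\big).
\]
The lower bound holds for all $1\le T\le\frac12(K/2)^g$, and the upper bound
holds for all $T\ge3$.
\end{theorem}

The first step is a quantitative form of the dimension count for quadrature
rules \cite{DGS}, \cite[Lemma 6]{KOS}, arranged so that it applies to complex
nodes.

\begin{lemma}
\label{lem:count}
Let $\nu$ be a rule with at most $T$ nodes and arbitrary rapidity. Let
$k=\lfloor(2T)^{1/g}\rfloor$ and suppose that $2k\le K$. Then
\[
  \delta:=\max_{1\le l\le2k}\norm[\big]{\Db_\nu|_{W_l}}_{\mathrm{op}}
  \ \ge\ \frac1{12\sqrt T}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal P_j\subset L^2(G)$ be the span of the matrix coefficients of the
irreducible representations that occur in $W_0,\dots,W_j$. The Haar measure is
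normalised, and we evaluate these functions at complex rotations by holomorphic
extension. The space $\mathcal P_j$ is closed under translation and under
complex conjugation on $G$, and
$\mathcal P_k\cdot\mathcal P_k\subset\mathcal P_{2k}$. Its dimension $m_j$ is
$2j+1$ if $d=1$, and $(j+1)(4(j+1)^2-1)/3$ if $d=2$. Since $k\ge1$, in both
cases
\[
  m_k\ge(k+1)^g>2T\qquad\text{and}\qquad m_{2k}\le36k^g\le72T .
\]

Let $e\in\mathcal P_{2k}$ represent the integration error of the rule:
\[
  \sum_tw_tF(Q_t)-\int_GF=\int_GFe\qquad\text{for all }F\in\mathcal P_{2k}.
\]
The functions $\sqrt{\dim\pi}\,\pi_{ab}$ form an orthonormal basis of
$\mathcal P_{2k}$, and the error vanishes on constants. Summing over the
nontrivial representations $\pi$ in this basis, we get
\[
  \int_G|e|^2=\sum_\pi\dim\pi\,\norm[\Big]{\sum_tw_t\pi(Q_t)}_{\mathrm F}^2
  \le\delta^2\sum_\pi(\dim\pi)^2\le72T\delta^2 .
\]

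Choose an orthonormal basis $u_1,\dots,u_{m_k}$ of $\mathcal P_k$ whose first
$m_k-T$ elements vanish at all the nodes. For such an element let
$F=u_ju_j^\sharp$, where $u_j^\sharp\in\mathcal P_k$ equals $\overline{u_j}$ on
$G$. Then $F$ vanishes at the nodes and has integral $1$, so
$\int_G|u_j|^2e=-1$. By the Cauchy--Schwarz inequality,
$\int_G|u_j|^2|e|^2\ge1$. Translation invariance gives
$\sum_{j\le m_k}|u_j|^2\equiv m_k$ on $G$. Summing over $j$, we find
$m_k\int_G|e|^2\ge m_k-T\ge m_k/2$. Hence $144T\delta^2\ge1$.
\end{proof}

For complex nodes the normal matrix can have norm of order $e^{2K\tau}$, and it
couples all angular momenta. Bounding it by its norm would lose far too much.
The proof below uses it on a single vector of low angular momentum.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.} Let $\nu$ be an admissible rule, with rapidities $\tau_t$.
The condition on $T$ gives $2k\le K$ in Lemma \ref{lem:count}. There are thus
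an index $1\le l\le2k$ and a unit vector $u\in W_l$ such that
$v=\Db_\nu^*u\in W_l$ has norm at least $1/(12\sqrt T)$.

Define positive definite operators $M$ and $H$ on $V$ by
\[
  \dotp{MP}{P'}=\dotp{P}{P'}_n,\qquad H=\sum_tw_tD(Q_t)^*MD(Q_t).
\]
Take as labels the values of the polynomial $M^{-1}u$ at the data. Then
$\rho\le\norm{M^{-1}u}_n\le1/\sigma_-$, and the normal equations of
\eqref{eq:lsq} read $HP_\nu=\Db_\nu^*u=v$. Since $v\perp B$, the
Cauchy--Schwarz inequality gives
\[
  \esym(P_\nu)\norm v\ \ge\ |\dotp{P_\nu}{v}|\ =\ \dotp{H^{-1}v}{v}
  \ \ge\ \frac{\norm v^4}{\dotp{Hv}{v}} .
\]
By Lemma \ref{lem:extend},
$\dotp{Hv}{v}\le\sigma_+^2\norm v^2\sum_tw_te^{4k\tau_t}$. Using
$\sigma_-/\sigma_+^2\ge\kappa^{-2}$, we conclude that
\begin{equation}
  \Err(\nu)\ \ge\ \frac1{12\kappa^2\sqrt T}
  \Big(\sum_tw_te^{4k\tau_t}\Big)^{-1}.
  \label{eq:lower}
\end{equation}
The claim follows from $\tau_t\le\tau$ and $k\le2T^{1/g}$.

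\emph{Upper bound.} If $d=1$, then $T-2$ equispaced rotations form a quadrature
rule of degree $q=T-3$. Theorem \ref{thm:quad} applies with $h=T-2\ge T/3$.

If $d=2$ and $T\in\{3,4\}$, then Theorem \ref{thm:three}(a) gives
$\Err^*\le2\kappa e^{-\tau}$, which suffices. Let $T\ge5$. The standard product
rule in Euler angles, with $j$ equispaced values of each azimuthal angle and
$\lceil j/2\rceil$ Gauss--Legendre nodes for the cosine of the polar angle, has
degree $q=j-1$ and $n_j=j^2\lceil j/2\rceil$ nodes. Take the largest $j\ge1$
with $n_j+4\le T$. Then $T<n_{j+1}+4\le(j+1)^3$, and Theorem \ref{thm:quad}
applies with $h=(j+1)/3\ge T^{1/3}/3$.
\end{proof}

\begin{remark}
With three nodes the infimum of $\Err(\nu)$ over all rapidities is zero. By the
lower bound, it cannot be attained with $\frac12(K/2)^g$ or fewer nodes. Exact
invariance thus still needs of the order of $K^g$ copies. At $\tau=0$ the lower
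bound says that in this range no real rule beats the rate $T^{-1/2}$, in line
with \cite{LPS}.
\end{remark}

\begin{remark}
\label{rem:cond}
The lower bound can be stated in terms of the condition number $\Lambda$ of the
augmented design matrix in an orthonormal basis, so that
$\Lambda^2=\lambda_{\max}(H)/\lambda_{\min}(H)$. Testing on constants gives
$\lambda_{\min}(H)\le1$. Testing on $W_K$ gives
$\lambda_{\max}(H)\ge\sigma_-^2w_te^{2K\tau_t}$ for each $t$. Hence
$\sum_tw_te^{2K\tau_t}\le T\kappa^2\Lambda^2$, and Jensen's inequality bounds
the sum in \eqref{eq:lower} by $(T\kappa^2\Lambda^2)^{2k/K}$. Consequently
every rule with $T\le\frac12(K/2)^g$ nodes and $\Err(\nu)\le\epsilon$ satisfies
\[
  T^{1/g}\,\log\big(\sqrt T\kappa\Lambda\big)\ \ge\
  \frac K8\,\log\frac1{12\kappa^2\sqrt T\,\epsilon}.
\]
Placing small weights on distant nodes therefore does not avoid the loss of
conditioning.
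\end{remark}

\subsection{Concentrated Data}
\label{sec:rows}

The assumption $\sigma_->0$ fails when the data are stored in a reference
frame, and then a few shared nodes cannot suffice. For example, let $d=2$ and
$N\ge2$, with $\mathbf r_1$ at the north pole and $\mathbf r_2$ on a fixed
great circle, as in the distribution $\delta H_1U$ of \cite{KOS}. The elements
of $V$ that depend only on $\mathbf r_1,\mathbf r_2$ form a space of dimension
at least $(\lfloor K/2\rfloor+1)^4$. Each node imposes at most $2K+1$
independent conditions on this space. So \eqref{eq:lsq} has a unique solution
only if $T\ge K^3/32$.

We avoid this obstruction by letting the rotation depend on the sample. Put
\[
  \norm P_{G,n}^2=\int_G\norm{P\circ U}_n^2\,\mathrm dU,\qquad
  \hat\sigma=\min_{P\in V,\ \norm P=1}\norm P_{G,n}\le1 .
\]
The condition $\hat\sigma>0$ says precisely that augmentation with the whole
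group $G$ has a unique solution. It depends only on the orbits of the data.

\begin{theorem}
\label{thm:rows}
Suppose that $\hat\sigma>0$ and $w:=p^2/(\hat\sigma^2\cosh\tau)\le\frac12$. Let
$s=p-\dim B$. There are indices $i_1,\dots,i_s$ and complex rotations
$Q_1,\dots,Q_s$ of rapidity $\tau$, independent of the labels, such that for
every $Y\in\C^n$ the loss
\[
  \norm{P-Y}_n^2+\frac ws\sum_{j=1}^s\big|P(Q_j\cdot R_{i_j})-Y_{i_j}\big|^2
\]
has a unique minimiser $\hat P\in V$, and
\[
  \esym(\hat P)\le\norm{\hat P-\Pb}
  \le\frac{14\,p}{\hat\sigma^2\sqrt{\cosh\tau}}\,\max_i|r_i| .
\]
\end{theorem}

\begin{proof}
On $B$ the norms $\norm\cdot_{G,n}$ and $\norm\cdot_n$ agree, so $\Pb$ is well
defined.

\emph{Choice of the rows.} Let $Z$ be the compact set of all points
$QU\cdot R_i$, where $Q$ is a node of $\nu_\tau$, $U\in G$ and $i\le n$. Apply
\eqref{eq:key} to the invariant inner product with norm $\norm\cdot_{G,n}$. Its
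left-hand side is an average of $|P|^2$ over $Z$. Hence
\[
  \max_Z|P|\ge\hat\sigma\cosh\tau\,\norm P
  \qquad\text{for }P\in B^\perp=W_1\oplus\dots\oplus W_K .
\]
In particular a basis $\varphi_1,\dots,\varphi_s$ of $B^\perp$ remains linearly
independent on $Z$. Choose Fekete points $z_j=Q_j\cdot R_{i_j}\in Z$, that is,
points maximising $|\det(\varphi_m(z_j))_{m,j}|$. By Cramer's rule the
associated Lagrange functions are bounded by $1$ on $Z$. With
$\norm P_z^2=\frac1s\sum_j|P(z_j)|^2$, this gives
$\max_Z|P|\le\sum_j|P(z_j)|\le p\norm P_z$ for $P\in B^\perp$. Therefore
\begin{equation}
  \norm P\le\frac{p}{\hat\sigma\cosh\tau}\norm P_z
  =\frac{w\hat\sigma}p\norm P_z\qquad\text{for }P\in B^\perp .
  \label{eq:fekete}
\end{equation}

\emph{Stability.} Let $E=E_0+E_1\in B\oplus B^\perp$ be arbitrary, and put
\[
  x=\norm E_n,\qquad y=\norm E_z,\qquad b=\sqrt p\,\norm{E_1},\qquad
  \Xi^2=x^2+wy^2 .
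\]
By \eqref{eq:sup} we have $\norm{E_1}_n\le b$, and so
$\hat\sigma\norm{E_0}\le\norm{E_0}_n\le x+b$. Since $E_0(z_j)=E_0(R_{i_j})$, we
also have $\norm{E_0}_z\le\sqrt p\norm{E_0}$. Now \eqref{eq:fekete} gives
\[
  b\le\frac{w\hat\sigma}{\sqrt p}\big(y+\sqrt p\norm{E_0}\big)
  \le wy+w(x+b),
\]
and thus $b\le2w(x+y)$. It follows that
\begin{equation}
  \hat\sigma\norm E\le x+2b\le3x+4wy\le\sqrt{9+16w}\;\Xi\le\sqrt{17}\;\Xi .
  \label{eq:stable}
\end{equation}
This proves that the minimiser is unique.

\emph{The error.} Take $E=\hat P-\Pb$ and let $\varrho=\max_i|r_i|$. Testing
the normal equations with $E$ and using $\dotp{r}{E_0}_n=0$, we get
\[
  \Xi^2=\dotp{r}{E_1}_n+\frac ws\sum_jr_{i_j}\overline{E(z_j)}
  \le\varrho(b+wy)\le\varrho w(2x+3y)\le\varrho\sqrt{4w^2+9w}\;\Xi .
\]
Hence $\Xi\le\sqrt{11w}\,\varrho$, and \eqref{eq:stable} gives
$\norm E\le14\sqrt w\,\varrho/\hat\sigma$.
\end{proof}

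\begin{remark}
This system has fewer than $n+p$ rows, whereas quadrature augmentation has of
the order of $K^gn$. The count is optimal up to a factor of two. A unique
solution requires at least $p$ rows. Approximating $\Pb$ arbitrarily well for
all labels requires at least $n$ rows, because $\Pb$ has the same empirical
mean as $Y$ and so depends on every label.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Particles on the Circle}

Let $d=1$ and $\sigma_\pm=1$, so that the normal equations are diagonal in the
Fourier basis $e^{i\mathbf k\cdot\Theta}$. Put $m=\sum_jk_j$. Augmenting with
the angles $\alpha_t\in\C$ multiplies the corresponding coefficient of the
unaugmented fit by
\[
  \frac{\sum_tw_t\,\overline{e^{im\alpha_t}}}{\sum_tw_t\,|e^{im\alpha_t}|^2}.
\]
For real angles the denominator is $1$, and the numerator has to be made small
for each $m=1,\dots,K$. For the two angles $\pm i\tau$ the factor is
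$\cosh(m\tau)/\cosh(2m\tau)$. It equals $1$ for $m=0$ and is at most
$2e^{-|m|\tau}$ otherwise. The numerator alone, which is what averaging a
trained model over the same two nodes would produce, grows with $\tau$. The
effect is specific to augmenting the data before the fit.

\subsection{A Nonlinear Model}

Let $d=2$ and $f=\mathbf r_1\cdot\mathbf r_2$. Consider the models
$\mathbf r_1^{\mathsf T}C\mathbf r_2$, where $C$ is a real matrix of rank at
most one, with the population loss
$\norm{\mathbf r_1^{\mathsf T}C\mathbf r_2-f}^2=\frac19\norm{C-I}_{\mathrm F}^2$.
Augmentation with real rotations does not change this loss, even if the whole
group is used. The minimisers are $C=uu^{\mathsf T}$ with $|u|=1$, and each has
$\esym=\sqrt{2/27}$.

With the minimal rule, a minimiser has loss at most that of $C=0$. By
\eqref{eq:entire} it satisfies $\esym\le\norm f/\cosh\tau$. Complex
augmentation thus enforces symmetry where no real augmentation can. It does not
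make the class more expressive: here the only invariant model is $0$, and the
fit is driven towards it.

\subsection{Working Precision}

Consider the minimal rule, with $\sigma_->0$. By \eqref{eq:sup} and Lemma
\ref{lem:extend}, the values $\varphi_j(Q_t\cdot R_i)$ of an orthonormal basis
are at most $\sqrt p\,e^{K\tau}$ in modulus. Round them to absolute accuracy
$\eta/\sqrt p$, where $\eta\le\sigma_-/2$. This takes
$O(K\tau+\log(p/\eta))$ bits per entry.

Let $A$ be the augmented design matrix, scaled so that $|AE|=\norm E_{\nu,n}$,
and let $\tilde A$ be its rounded version. Then
$\norm{\tilde A-A}_{\mathrm{op}}\le\eta$, and \eqref{eq:coercive} gives
$|\tilde AE|\ge\frac12|AE|$. The residual of $\Pb$ in the rounded problem is at
most $\rho+\eta\norm{\Pb}$. By Pythagoras' theorem, the exact solution
$\tilde P$ of the rounded problem therefore satisfies
\[
  \tfrac12\norm{\tilde P-\Pb}_{\nu,n}\le|\tilde A(\tilde P-\Pb)|
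  \le\rho+\eta\norm{\Pb} .
\]
So Theorem \ref{thm:three}(a) holds for $\tilde P$, with
$2(\rho+\eta\norm{\Pb})$ in place of $\rho$.

On $\SO(3)$, reducing the bound on the symmetrisation error by a factor
$\epsilon$ thus takes $O(K\log(2/\epsilon)+\log(p/\eta))$ bits per sample and
basis function. Quadrature augmentation takes of the order of $K^3$ numbers.
This comparison assumes multiple precision arithmetic. In double precision the
estimate is useful only while $e^{K\tau}$ stays well below $10^{16}$.

\section{Conclusion}

We studied augmented least squares when the rotations are allowed to be
complex. For a full rank design, three copies of the data give any prescribed
symmetrisation error, and five give the invariant fit to any prescribed
accuracy. For concentrated data whose orbits determine the fit, fewer
additional rows than parameters are enough. The cost does not disappear. It
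moves from the size of the system to its conditioning, and for shared rules
Theorem \ref{thm:main} and Remark \ref{rem:cond} give the rate of exchange.

Our bounds on $\Err^*$ differ by a constant in the exponent and by a factor of
order $\kappa^4\sqrt T$, and we have not determined the sharp constant. That
two nodes do not suffice on $\SO(3)$ is proved for the gain, and not for
$\Err$. The method needs a model that extends holomorphically, which excludes
ReLU networks and compactly supported cutoff functions. We have not run
numerical tests, and our results for nonlinear models describe critical points
but not the time needed to reach them.

\section{Appendix}

The inequality \eqref{eq:key} is not special to $\SO(3)$. The following version
covers $\SO(m)$ for $m\ge3$ and $\mathrm{SU}(m)$ for $m\ge2$. Representations
are extended holomorphically to the complexified group.

\begin{theorem}
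Let $G\ne\{1\}$ be a compact connected semisimple Lie group with Lie algebra
$\mathfrak g$. There are $X_1,X_2,X_3\in\mathfrak g$ and $c>0$ such that
\[
  \frac13\sum_{t=1}^3\norm{\pi(e^{i\tau X_t})v}^2\ge(1+c\sinh^2\tau)\norm v^2
\]
for all $\tau\ge0$, all finite-dimensional unitary representations $\pi$
without nonzero invariant vectors, and all $v$. On the other hand, for any two
elements of the complexified group, the adjoint representation on
$\mathfrak g_\C$ has a nonzero vector whose norm neither of them increases.
\end{theorem}

\begin{proof}
\emph{A balanced integral triple.} By Kuranishi's theorem \cite{Kuranishi}, a
real semisimple Lie algebra is generated by two elements. Let $X_1,X_2$
generate $\mathfrak g$, and put $X_3=-X_1-X_2$. Write $X_t=\Ad(u_t)Z_t$, where
$u_t\in G$ and $Z_t$ lies in the Lie algebra $\mathfrak t$ of a maximal torus.
Consider $\Phi(u,Z)=\sum_t\Ad(u_t)Z_t$ on $G^3\times\mathfrak t^3$. At our
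point $\Phi=0$, and its derivative in $u$ has image $\sum_t[\mathfrak g,X_t]$.
The orthogonal complement of this image, for an invariant inner product, is the
common centraliser of the $X_t$. This is the centre of $\mathfrak g$, which is
zero.

By the implicit function theorem, every $Z'$ near $Z$ admits $u'$ near $u$ with
$\Phi(u',Z')=0$. Generating $\mathfrak g$ is an open condition, and the
rational multiples of the lattice $\{Z\in\mathfrak t:\exp(2\pi Z)=1\}$ are
dense in $\mathfrak t$. After perturbing and multiplying by an integer, we may
therefore assume that $X_1,X_2$ generate $\mathfrak g$, that $\sum_tX_t=0$, and
that $\exp(2\pi X_t)=1$ for all $t$. The operators $J_t=i\,\mathrm d\pi(X_t)$
then satisfy the hypotheses of Lemma \ref{lem:balance}, and
$\pi(e^{i\tau X_t})=e^{\tau J_t}$.

\emph{A uniform gap.} Let $C_t=\exp(\R X_t)$, and let $\Gamma$ be the subgroup
generated by $C_1$ and $C_2$. The span of $\Ad(\Gamma)\{X_1,X_2\}$ contains
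$X_1,X_2$ and is preserved by $\ad X_1$ and $\ad X_2$, so it equals
$\mathfrak g$. By the inverse function theorem, a product of $\dim G$
conjugates of $C_1,C_2$ by elements of $\Gamma$ contains a neighbourhood of the
identity. Since $G$ is compact and connected, there is an $m$ such that every
element of $G$ is a product of $m$ elements of $C_1\cup C_2$.

Let $\norm v=1$. As $\pi$ has no invariant vectors,
$\int_G\norm{\pi(u)v-v}^2\,\mathrm du=2$. By the triangle inequality there are
$t\in\{1,2\}$ and $u\in C_t$ with $\norm{\pi(u)v-v}^2\ge2/m^2$. The operator
$\pi(u)$ fixes $\ker J_t$, and $|J_t|\ge1$ on the orthogonal complement, so
$\norm{\pi(u)v-v}^2\le4\dotp{|J_t|v}{v}$. Lemma \ref{lem:balance} now gives the
inequality with $c=1/(3m^2)$.

\emph{Two elements.} Write an element of the complexified group as $ue^{iX}$
with $u\in G$ and $X\in\mathfrak g$. The self-adjoint operator $i\ad X$ on
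$\mathfrak g_\C$ has a spectrum symmetric about zero and a nontrivial kernel.
Its positive spectral subspace therefore has dimension less than
$\frac12\dim\mathfrak g$. Any nonzero vector orthogonal to the two such
subspaces has the required property.
\end{proof}

\end{document}
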